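# On the Minimax Regret of Data Enriched Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A small study can borrow from a large external one by averaging the two estimates of the $p$ regression coefficients with a matrix weight. The best weight depends on the unknown difference between the populations. We determine how closely any estimator can approach the risk of this oracle. For normal estimates with known covariances and $p\ge3$, the minimax regret is the sum of the $p-1$ largest eigenvalues of an explicit matrix, and the plug-in weight attains it for every quadratic loss at once. For $p=2$, the plug-in weight attains this bound exactly when the two eigenvalues differ by a factor of at least two. When the populations agree, however, it recovers only about $2/p$ of the benefit of pooling for large $p$. We show that the largest fraction compatible with minimax regret for every loss is $\{2+o(1)\}(e/p)^{1/4}$ as $p\to\infty$, and we construct a weight that attains it. The results carry over to large-sample logistic regression with bounded covariates and parameters. In that setting, with $p\ge2$, no estimator can reduce the $O(n^{-1})$ remainder in the oracle inequality of Zheng et al. (2019) to $o(n^{-1})$.

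## 1. Introduction

A study that samples its target population carefully is often too small to estimate all effects of interest. A larger external study may record the same variables, but its coefficients need not be the same. Chen, Owen and Shi (2015) called the combination of such "small" and "big" data enrichment. Zheng et al. (2019) developed it for logistic regression. They derive the matrix weight that minimizes the mean squared error (MSE), and plug estimates into it. Their Theorem 1 states that the result is within $O(n^{-1})$ of the best weighted estimator, for both estimation and prediction, where $n$ is the size of the small data. Their Theorem 2 asserts a remainder of $O(n^{-2})$ for a weight based on an Edgeworth expansion. The MSE itself is of order $n^{-1}$, so we ask what the smallest possible remainder is, including its constant. We also ask how much an estimator that attains it can gain from the big data.

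Much earlier work compares an enriched estimator with the small-data estimator under one specified loss (Green and Strawderman, 1991; Chen et al., 2015; Wang and Lin, 2026). The plug-in rule goes back to Thompson (1968) and Farebrother (1975). It is also the empirical Bayes estimator of Mukherjee and Chatterjee (2008), whose risk Meng (2010) examined in the scalar case. For a scalar parameter, comparisons with an oracle have been made by Magnus (2002) for risk differences and by Armstrong, Kline and Sun (2025) for risk ratios, with the optimization done numerically. For vectors, the James–Stein estimator is known to track the best *scalar* weight (Donoho and Johnstone, 1995). The closest work is that of Eldar, Ben-Tal and Nemirovski (2004). They use the same regret against a matrix oracle as we do, but minimize it over linear estimators on a bounded parameter set. We minimize over all estimators, with no bound on the difference between the populations in the normal model. To our knowledge, the minimax value, the optimality of the plug-in rule and the sharp limit on the gain are new.

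Section 2 defines the models and estimators, and Section 3 gives an example. Section 4 states the theorems and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Methods

### 2.1 Notation and Model

Subscripts $S$ and $B$ refer to the small and the big data, which are independent. Their coefficient vectors are $\beta\in\mathbb R^p$ and $\beta_B=\beta+\gamma$. For a positive definite matrix $Q$, the risk of a possibly randomized estimator $d$ is
$$R_Q(d;\beta,\gamma)=E\,(d-\beta)^TQ(d-\beta).$$
Estimation error and prediction error correspond to two choices of $Q$.

In the **normal model** we observe
$$\hat\beta_S\sim N(\beta,\Omega_S),\qquad \hat\beta_B\sim N(\beta+\gamma,\Omega_B).$$
The covariances are known and positive definite, and $\beta,\gamma\in\mathbb R^p$ are arbitrary. This model is exact for Gaussian linear regression with known error variances.

In the **logistic model** the outcomes are independent and binary, with log odds $x_i^T\beta$ in the small data and $x_i^T\beta_B$ in the big data. We assume the following throughout.

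- The dimension $p$ is fixed, $n=n_S\to\infty$, and $n_B/n\to r\in(0,\infty)$.
- The covariates are nonrandom and uniformly bounded.
- At every $v\in\mathbb R^p$, the information matrices satisfy $n\Sigma_S(v)^{-1}\to\Omega_S(v)$ and $n\Sigma_B(v)^{-1}\to\Omega_B(v)$, with positive definite limits.
- Both $\beta$ and $\beta_B$ lie in a closed ball $\Theta$ of positive radius.

The estimates $\hat\beta_S,\hat\beta_B$ maximize the two likelihoods over a strictly larger concentric ball. Some such convention is needed for the MSE to exist, because the data may be separated.

### 2.2 Oracle weight and regret

For a nonrandom $p\times p$ matrix $W$, let $\hat\beta_W=W\hat\beta_S+(I-W)\hat\beta_B$. The regret of $d$ is
$$\operatorname{Reg}_Q(d;\beta,\gamma)=R_Q(d;\beta,\gamma)-\inf_W R_Q(\hat\beta_W;\beta,\gamma).$$
Zheng et al. also allow random matrices in the infimum. This can only increase the regret, so our lower bounds on regret apply to their benchmark too.

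In the normal model, put $\Omega=\Omega_S+\Omega_B$, $\hat\gamma=\hat\beta_B-\hat\beta_S$ and
$$L=\Omega_S\Omega^{-1/2},\quad Z=\Omega^{-1/2}\hat\gamma,\quad \theta=\Omega^{-1/2}\gamma,\quad \lambda=\|\theta\|^2,\quad A=L^TQL.$$
As $Q$ varies, $A$ ranges over all positive definite matrices. Let $a$ be the smallest eigenvalue of $A$, and define
$$\rho_Q=\operatorname{tr}A-a .$$

We have $Z\sim N(\theta,I)$. The pooled estimator $\hat\beta_P=\hat\beta_S+LZ$ is independent of $Z$, with mean $\beta+L\theta$ and covariance $\Omega_P=\Omega_S-LL^T$. An estimator of the form $\hat\beta_P-L\delta(Z)$ therefore has risk
$$\operatorname{tr}(Q\Omega_P)+\operatorname{tr}\{AM_\delta(\theta)\},\qquad M_\delta(\theta)=E\{\delta(Z)-\theta\}\{\delta(Z)-\theta\}^T. \tag{1}$$

The estimators $\hat\beta_W$ are exactly those with $\delta(Z)=DZ$ for some matrix $D$. For these,
$$M_\delta=P_\theta+(D-P_\theta)(I+\theta\theta^T)(D-P_\theta)^T,\qquad P_\theta=\frac{\theta\theta^T}{1+\lambda}.$$
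Thus $D=P_\theta$ is best for every $Q$, and
$$\inf_WR_Q(\hat\beta_W;\beta,\gamma)=\operatorname{tr}(Q\Omega_P)+\frac{\theta^TA\theta}{1+\lambda}. \tag{2}$$
The minimizer is $W=(\Omega_B+\gamma\gamma^T)(\Omega+\gamma\gamma^T)^{-1}$. This is the second order weight of Zheng et al., whose display gives its transpose.

### 2.3 Weighted shrinkage estimators

Let $T=\hat\gamma^T\Omega^{-1}\hat\gamma=\|Z\|^2$ be the Wald statistic for $\gamma=0$. For a function $w$, define
$$d_w=\{1-w(T)\}\hat\beta_S+w(T)\hat\beta_P ,$$
which corresponds to $\delta(Z)=\{1-w(T)\}Z$. Substituting $\hat\gamma$ for $\gamma$ in the oracle weight gives $\delta(Z)=P_ZZ$. This is the **plug-in estimator** $d_{w_0}$, where
$$w_0(t)=\frac1{1+t}.$$

For $C\ge1$ we also introduce the **exponential weight**
$$w_C(t)=\max[\,w_0(t),\min\{1,\phi(t)\}\,],\qquad \phi(t)=\frac{\sqrt C}{1+p^{1/4}}\exp\Big(-\frac{t-p}{2\sqrt p}\Big). \tag{3}$$
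Neither estimator depends on $Q$. In the logistic model both are computed with $\Sigma_S(\hat\beta_S)^{-1}$ and $\Sigma_B(\hat\beta_B)^{-1}$ in place of $\Omega_S$ and $\Omega_B$.

The **gain** of $d$ is the fraction of the benefit of pooling that it secures when the populations agree:
$$\Gamma(d)=\inf_{\beta,Q}\ \frac{R_Q(\hat\beta_S;\beta,0)-R_Q(d;\beta,0)}{R_Q(\hat\beta_S;\beta,0)-R_Q(\hat\beta_P;\beta,0)}. \tag{4}$$
In the normal model, let $\Gamma_p(C)$ be the supremum of $\Gamma(d)$ over all estimators such that
$$\sup_{\beta,\gamma}\operatorname{Reg}_Q(d;\beta,\gamma)\le C\rho_Q\quad\text{for every }Q. \tag{5}$$
By Lemma 1 in the Appendix, $\Gamma_p(C)$ does not depend on $\Omega_S$ or $\Omega_B$.

## 3. An Example

Take the normal model with $\Omega_B=\Omega_S/r$ and $Q=\Omega_S^{-1}$. Then $A=\{r/(1+r)\}I$, and we measure regret in units of $r/(1+r)$. The small-data estimator has worst-case regret $p$, reached at $\gamma=0$. The table describes the plug-in estimator. Its entries are computed from the formulas in Appendix A.2, and the last three dimensions are those simulated by Zheng et al.

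| $p$ | Gain | Regret at $\gamma=0$ | Regret as $\lambda\to\infty$ |
|---|---|---|---|
| 2 | 0.44 | 1.12 | 1 |
| 3 | 0.37 | 1.88 | 2 |
| 6 | 0.25 | 4.50 | 5 |
| 11 | 0.16 | 9.28 | 10 |

The regret does not vanish when the populations are far apart. The oracle knows the direction of the bias and keeps borrowing in the other $p-1$ directions. The table also shows that the gain falls as $p$ grows.

## 4. Theoretical Results

The example raises two questions: whether the regret in the last column can be avoided, and whether the gain must be so small. The first two theorems answer them in the normal model, and the third transfers the answers to logistic regression.

**Theorem 1.** *In the normal model, fix $Q$.*

*(a) Every estimator satisfies $\sup_{\beta,\gamma}\operatorname{Reg}_Q\ge\rho_Q$.*

*(b) The plug-in estimator attains this bound if and only if $\operatorname{tr}A\ge3a$. In particular, for $p\ge3$ the minimax regret is $\rho_Q$, and the plug-in estimator attains it for all $Q$ simultaneously.*

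*(c) If $p\le2$ and $A$ is a multiple of the identity, no estimator attains the bound.*

**Theorem 2.** *In the normal model, let $p\to\infty$ and $1\le C=C_p=o(\sqrt p)$. Then*
$$\Gamma_p(C)=\{2+o(1)\}\Big(\frac{eC^2}{p}\Big)^{1/4}.$$
*The exponential weight (3) satisfies (5) for all large $p$ and attains this gain asymptotically. The plug-in estimator has gain $\{2+o(1)\}/p$.*

In the logistic model, form $A$ and $\theta$ from $\Omega_S(\beta)$ and $\Omega_B(\beta_B)$. For $\beta\ne\beta_B$, put
$$\Delta_Q(\beta,\beta_B)=\operatorname{tr}A-\frac{\theta^TA\theta}{\|\theta\|^2}.$$
This is strictly positive when $p\ge2$. Let $\Delta_Q^*$ be its supremum over distinct $\beta,\beta_B\in\Theta$.

**Theorem 3.** *In the logistic model, let $d_n$ be any sequence of estimators.*

*(a) For every $Q$, every $\beta_B\in\Theta$ and almost every $\beta\in\Theta$,*
$$\limsup_n\ n\operatorname{Reg}_Q(d_n;\beta,\gamma)\ge\Delta_Q(\beta,\beta_B).$$

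*(b) For every $Q$,*
$$\liminf_n\ n\sup_{\beta,\beta_B\in\Theta}\operatorname{Reg}_Q(d_n;\beta,\gamma)\ge\Delta_Q^*.$$
*For the plug-in estimator with $p\ge3$, the limit exists and equals $\Delta_Q^*$ for every $Q$. The same holds for the exponential weight with $C=1$ when $p$ is large enough.*

*(c) Let $p\ge3$, fix $\beta_0$ in the interior of $\Theta$, and compute $\rho_Q$ at $\beta=\beta_B=\beta_0$. Suppose that*
$$\limsup_n\ n\operatorname{Reg}_Q(d_n;\beta_0+h/\sqrt n,\,h'/\sqrt n)\le C\rho_Q\quad\text{for all }h,h',Q.$$
*Then the infimum over $h$ and $Q$ of the lower limit of the ratio in (4), evaluated at $\beta_0+h/\sqrt n$, is at most $\Gamma_p(C)$. Along these parameter sequences, $n$ times the risk of $d_{w_0}$ or $d_{w_C}$ converges to its risk in the normal model.*

Part (a) rules out an $O(n^{-2})$ remainder for estimated weights when $p\ge2$, whatever expansion is used to derive them. In our setting, therefore, the second inequality in Theorem 2 of Zheng et al. (2019) fails at almost every parameter value. Part (b) shows that for $p\ge3$ their simpler weight already has the best possible worst-case constant.

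The proofs rest on three ideas. The lower bound in Theorem 1 places a diffuse prior far out along the eigenvector of $a$. The upper bound reduces to inequalities between two chi-square moments. For Theorem 2, the statistic $T$ cannot reliably distinguish $\lambda=0$ from $\lambda=\sqrt p$. A weight of size $w$ in the first case then causes a squared error of order $w^2\sqrt p$ in a single direction in the second. This change of measure is in the manner of Brown and Low (1996), and the scale $\sqrt p$ is familiar from Li (1989).

## 5. Discussion

The condition in Theorem 1 involves the smallest eigenvalue of $A$, whereas conditions for dominating $\hat\beta_S$ involve the largest (Bock, 1975). Minimax regret therefore does not mean that borrowing is never harmful. Uniform improvement under all quadratic losses at once is impossible (Brown, 1975), but minimax regret under all of them is possible when $p\ge3$.

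It has long been known that the James–Stein estimator can estimate a single contrast poorly (Efron and Morris, 1972; Rao and Shinozaki, 1978). Theorem 2 quantifies this conflict for all estimators. To recover a fixed fraction of the benefit of pooling, an estimator must exceed the minimax regret by a factor of order at least $\sqrt p$ under some loss. The proof uses the gain only under the loss with $A=I$, such as the loss of Section 3.

We have not determined the minimax regret for $p=1$, or for $p=2$ with an eigenvalue ratio below two. Theorem 2 is asymptotic in $p$, and its logistic version lets $n\to\infty$ first.

## Appendix

### A.1 Two lemmas

The first lemma is a version of the Hunt–Stein argument.

**Lemma 1.** *In the normal model, suppose that $\sup_\beta R_I(d;\beta,0)<\infty$. Then there is a function $\delta$ such that, for all $Q$ and $\gamma$,*
$$\operatorname{tr}(Q\Omega_P)+\operatorname{tr}\{AM_\delta(\theta)\}\le\sup_\beta R_Q(d;\beta,\gamma).$$

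*Proof.* For fixed $\theta$, give $\nu=\beta+L\theta$ the prior $N(0,kI)$. Let $\hat\nu=E(\nu\mid\hat\beta_P)$. The posterior covariance $\Omega_k$ tends to $\Omega_P$ as $k\to\infty$. Write
$$d-\beta=(\hat\nu-\nu)-L\{L^{-1}(\hat\nu-d)-\theta\}.$$
The first term has mean zero given the data. The pair $(\nu,\hat\beta_P)$ is independent of $Z$ and its law is free of $\theta$. Hence $\delta_k(Z)=E\{L^{-1}(\hat\nu-d)\mid Z\}$ does not depend on $\theta$. By Jensen's inequality,
$$\operatorname{tr}(Q\Omega_k)+\operatorname{tr}\{AM_{\delta_k}(\theta)\}\le\sup_\beta R_Q(d;\beta,\gamma).$$
Taking $\theta=0$ shows that the $\delta_k$ are bounded in $L^2\{N(0,I)\}$. By weak compactness and Mazur's lemma, convex combinations of tails of this sequence converge almost everywhere to some $\delta$. Convexity and Fatou's lemma finish the proof. ∎

Write $E_k$ for expectation when $T\sim\chi^2_k(\lambda)$, and $f_k$ for the density. A superscript 0 means $\lambda=0$. Recall that $\chi^2_k(\lambda)$ is the mixture of the central laws $\chi^2_{k+2J}$ with $J\sim\text{Poisson}(\lambda/2)$.

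**Lemma 2.** *If $\delta(Z)=\{1-w(T)\}Z$ has finite risk at $\theta$, then $M_\delta=(1-g)I+b\,\theta\theta^T$, where*
$$g=E_{p+2}(2w-w^2),\qquad b=E_{p+4}w^2+2(E_{p+2}w-E_{p+4}w).$$
*If $w$ is bounded and Lipschitz, then also*
$$b=E_{p+4}(w^2-4w'),\qquad \tau:=pg-\lambda b=E_p(2pw+4Tw'-Tw^2).$$

*Proof.* Expand $M_\delta$ using the standard identities
$$E\{F(T)Z\}=\theta\,E_{p+2}F,\qquad E\{F(T)ZZ^T\}=I\,E_{p+2}F+\theta\theta^TE_{p+4}F$$
(Bock, 1975). The second formula for $b$ follows from $2f_{k+2}'=f_k-f_{k+2}$ and integration by parts. Since $\tau=p-\operatorname{tr}M_\delta$, the last formula is Stein's (1981) risk identity. ∎

By (1), the gain of $d_w$ is the value of $g$ at $\lambda=0$.

### A.2 Proof of Theorem 1

**Parts (a) and (c).** We may assume that the worst-case regret is finite. The oracle risk (2) is bounded and free of $\beta$, so Lemma 1 reduces the problem to estimators with risk (1). Their regret is $\operatorname{tr}\{A(M_\delta-P_\theta)\}$.

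Let $u$ be a unit eigenvector for $a$, and give $\theta$ the prior $N(su,kI)$. The average of $\operatorname{tr}(AM_\delta)$ is at least the Bayes risk $\{k/(k+1)\}\operatorname{tr}A$. The average of $\operatorname{tr}(AP_\theta)$ tends to $a$ as $s\to\infty$. Letting $k\to\infty$ proves (a).

If $A=aI$, attaining the bound would give $\operatorname{tr}M_\delta\le p-1/(1+\lambda)<p$ for all $\theta$. This contradicts the admissibility of $Z$ under squared error for $p\le2$ (Stein, 1956), and proves (c).

**Part (b).** Take $w=w_0$, so that $w'=-w^2$ and $Tw=1-w$. Lemma 2 gives
$$b=5E_{p+4}w^2,\qquad \tau=E_p\{(2p-5)w+5w^2\},$$
$$\operatorname{Reg}_Q=(1-g)\operatorname{tr}A-\Big(\frac1{1+\lambda}-b\Big)\theta^TA\theta. \tag{6}$$

*Step 1: central moments.* Put $m_k=E_k^0w$ and $q_k=E^0_kw^2$. The identities $kf^0_{k+2}(t)=tf^0_k(t)$ and $E^0_k\{(T-k)w\}=2E^0_k(Tw')$ give
$$km_{k+2}=1-m_k,\qquad kq_{k+2}=m_k-q_k,\qquad 2q_k+(k-1)m_k=1. \tag{7}$$
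We claim that
$$m_k\le\tfrac12\ \text{ and }\ kq_k\ge m_k\quad(k\ge2),\qquad 4m_k\ge5q_k\quad(k\ge1). \tag{8}$$

Since $q_k\ge m_k^2$, (7) gives $2m_k^2+m_k\le1$ for $k\ge2$, which is the first claim.

If $m_k\ge1/k$, then $kq_k\ge km_k^2\ge m_k$. Otherwise (7) gives $kq_k>1/2\ge m_k$. This is the second claim.

The ratio $q_k/m_k$ is the mean of the decreasing function $w$ under the density proportional to $wf_k^0$. These densities have monotone likelihood ratio, so $q_k/m_k$ decreases in $k$. Finally, $q_1=1/2$ by (7), and
$$m_1=e^{1/2}\int_1^\infty e^{-x^2/2}dx=0.6556\ldots>5/8.$$
This gives the third claim.

*Step 2: a bound on $b$.* Let $p\ge2$ and $c_j=q_{p+4+2j}$, with $c_{-1}=0$. The Poisson identity $\lambda Ec_J=2E(Jc_{J-1})$ gives
$$(1+\lambda)b=5E(c_J+2Jc_{J-1}).$$
From $w^2\le1/(4T)$ we get $c_0\le1/16$. From $w^2\le T^{-2}$ we get
$$c_j\le\frac1{(p+2j)(p+2j+2)}\le\frac1{4(j+1)(j+2)}.$$
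So $c_j+2jc_{j-1}$ is at most $1/16$ for $j=0$, at most $1/6$ for $j=1$, and at most $3/16$ for $j\ge2$. For $p\ge3$ it is also at most $(1+2j)/\{(p+2j)(p+2j-2)\}\le1/(p-2)$. Hence
$$(1+\lambda)b\le\frac{15}{16}\quad(p\ge2),\qquad (1+\lambda)b\le\frac5{p-2}\quad(p\ge3). \tag{9}$$

*Step 3: a bound on $\tau$ for $p\ge3$.* Condition on $J=j$ and put $l=p-2+2j$. The conditional value of $\tau$ is $\tau_j=(2p-5)m_{l+2}+5q_{l+2}$. By (7) and (8),
$$l\tau_j=2(p-3)(1-m_l)+1+4m_l-5q_l\ge p-2.$$
Here $m_l\le1/2$ is needed only when $p\ge4$, and then $l\ge2$. Jensen's inequality over $J$ gives
$$\tau\ge\frac{p-2}{p-2+\lambda}\ge\frac1{1+\lambda}. \tag{10}$$

*Step 4: a bound on $\tau+g$ for $p=2$.* Put $k=2+2j$. The conditional values are $\tau_j=5q_k-m_k$ and $g_j=(2-3m_k+q_k)/k$. By (7) and (8),
$$k(\tau_j+g_j)=1-4m_k+(5k+3)q_k\ge1+m_k+\frac{2q_k}{k-1}=\frac k{k-1}.$$
Hence
$$\tau+g\ge E\frac1{1+2J}\ge\frac1{1+\lambda}. \tag{11}$$

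*Step 5: conclusion.* Suppose $\operatorname{tr}A\ge3a$. Then $p\ge2$. By (9), the coefficient $1/(1+\lambda)-b$ in (6) is positive. Since $\theta^TA\theta\ge a\lambda$,
$$\rho_Q-\operatorname{Reg}_Q\ \ge\ g\operatorname{tr}A-a\lambda b-\frac a{1+\lambda}. \tag{12}$$
We have $g\ge0$ and $\operatorname{tr}A\ge\max(p,3)\,a$. The right side is therefore nonnegative, by (10) when $p\ge3$ and by (11) when $p=2$.

Conversely, for any $p$, (12) is an equality when $\theta$ is parallel to $u$. As $\lambda\to\infty$, $T/\lambda\to1$ in probability and $\Pr(T<\lambda/2)$ is exponentially small. Thus $\lambda g\to2$ and $\lambda^2b\to5$, and $\lambda$ times the right side of (12) tends to $2(\operatorname{tr}A-3a)$. If $\operatorname{tr}A<3a$, the regret exceeds $\rho_Q$ for large $\lambda$. ∎

### A.3 Proof of Theorem 2

For an estimator with risk (1), condition (5) is equivalent to
$$M_\delta-P_\theta\preceq CI\quad\text{and}\quad\operatorname{tr}(M_\delta-P_\theta)\le C(p-1)\qquad\text{for all }\theta. \tag{13}$$
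For necessity, let $A$ approach a matrix of rank one, and then take $A=I$. For sufficiency, write $A=aI+A'$ with $A'\succeq0$, and note that $\rho_Q=(p-1)a+\operatorname{tr}A'$.

**Upper bound on the gain.** Let $d$ satisfy (5). Lemma 1 gives a $\delta$ that satisfies (13) and $\Gamma(d)\le1-\operatorname{tr}M_\delta(0)/p$. By convexity, both properties are preserved when $\delta(z)$ is replaced by the average of $U^T\delta(Uz)$ over orthogonal matrices $U$. We may therefore assume that $\delta(Z)=\{1-w(T)\}Z$ for a measurable real function $w$. Then
$$\Gamma(d)\le2E^0_{p+2}w .$$

Take $\lambda=\sqrt p$ and put $x=(E_{p+4}w^2)^{1/2}$, which is finite by (13). For central laws, $\int(f^0_k)^2/f^0_{k+2}=k/(k-2)$. Applying the Cauchy–Schwarz inequality to the Poisson mixture gives $\int f_{p+2}^2/f_{p+4}\le1+2/p$. Hence
$$|E_{p+2}w-E_{p+4}w|\le x\sqrt{2/p}.$$
By Lemma 2, it follows that $b\ge x^2-2x\sqrt{2/p}$ and $g\le4x$.

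In the direction of $\theta$, (13) implies $\lambda b\le C+g$. Thus $x^2\le(C+7x)/\sqrt p$, and
$$x\le\sqrt C\,p^{-1/4}+7p^{-1/2}. \tag{14}$$

It remains to pass from $\lambda=\sqrt p$ to $\lambda=0$. Put $k=p+4$ and $\Lambda=f_k/f_k^0$. By the Cauchy–Schwarz inequality,
$$E^0_{p+2}w\le x\sqrt{H_p},\qquad H_p=\int\frac{(f^0_{p+2})^2}{f_k}=E^0_{p+2}\frac{p+2}{T\Lambda(T)}.$$
With $y=\lambda t/(2k)$,
$$\Lambda(t)=e^{-\lambda/2}\sum_{j\ge0}\frac{y^j}{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2i}k\Big)^{-1}\ \ge\ \exp\Big(y-\frac\lambda2-\frac{y^2}k\Big).$$
For the inequality, bound the product below by $e^{-j(j-1)/k}$ and apply Jensen's inequality to the Poisson law with mean $y$.

The function $\Lambda$ is increasing, and $\Lambda(2k)\ge1$ for $p\ge4$. The range $T>2k$ therefore contributes $o(1)$ to $H_p$. On $T\le2k$ we have $y^2/k\le1$. Under $\chi^2_{p+2}$,
$$y-\lambda/2\Rightarrow N(0,\tfrac12),\qquad y^2/k\to\tfrac14,\qquad (p+2)/T\to1.$$
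Both $(p+2)/T$ and $e^{\lambda/2-y}$ have bounded fourth moments for large $p$, which gives uniform integrability. So $\limsup H_p\le e^{1/4}e^{1/4}=e^{1/2}$. Together with (14),
$$\Gamma(d)\le\{2+o(1)\}\,e^{1/4}\sqrt C\,p^{-1/4},$$
uniformly in $d$ and in $C\ge1$.

**The exponential weight.** Let $g,b,\tau$ refer to $w=w_C$, and let $g_0,b_0,\tau_0$ refer to $w_0$. Put $\alpha=\sqrt C/(1+p^{1/4})$, which tends to zero. Since $w_0\le w\le1$, we have $g\ge g_0\ge0$.

Almost everywhere, $(w,w')$ equals $(w_0,w_0')$, or $(\phi,\phi')$, or $(1,0)$ with $\phi\ge1$. Hence
$$b\le b_0+B,\qquad B=E_{p+4}\big(\phi^2+2\phi/\sqrt p\big).$$
The formula $E_ke^{-sT}=(1+2s)^{-k/2}e^{-\lambda s/(1+2s)}$ gives, for $k=p+2$ or $p+4$,
$$E_k\phi^2=\alpha^2e^{1+O(p^{-1/2})}e^{-\lambda/(\sqrt p+2)},\qquad E_k\phi=\alpha\,e^{1/4+O(p^{-1/2})}e^{-\lambda/(2\sqrt p+2)}. \tag{15}$$
The error terms do not depend on $\lambda$ or $C$. Using (9) and the bound $(1+\lambda)e^{-\lambda/s}\le se^{-1+1/s}$, we obtain
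$$
\begin{aligned}
(1+\lambda)b&\le\frac5{p-2}+\big(\alpha^2\sqrt p+4e^{-3/4}\alpha\big)\{1+O(p^{-1/2})\}\\
&\le C\big\{1-(2-4e^{-3/4})p^{-1/4}+O(p^{-1/2})\big\}.
\end{aligned}
$$
Since $4e^{-3/4}<1.9$, this is at most $C$ for large $p$. Therefore
$$M_\delta-P_\theta\preceq(1-g)I+(C-1)P_\theta\preceq CI, \tag{16}$$
which is the first condition in (13).

For the trace condition, suppose first that $\lambda\le p/2$. For large $p$, Jensen's inequality and $w_0^2\le T^{-2}$ give
$$pg\ge pg_0\ge\frac{2p}{p+3+\lambda}-\frac1{p-2}\ge1.$$
By (16), $\operatorname{tr}(M_\delta-P_\theta)\le(p-1)+(C-1)\le C(p-1)$.

Now suppose that $\lambda>p/2$. For large $p$, uniformly in this range, (10) gives $\tau_0\ge2/(1+\lambda)$ and (15) gives $\lambda B\le1/(1+\lambda)$. So $\tau\ge\tau_0-\lambda B\ge1/(1+\lambda)$, and
$$\operatorname{tr}(M_\delta-P_\theta)=p-\tau-\frac\lambda{1+\lambda}\le p-1.$$
This proves (13).

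Finally, $2w-w^2\ge2\phi-\phi^2$ pointwise. By (15), the gain is at least $\{2+o(1)\}e^{1/4}\alpha$, which matches the upper bound. The gain of the plug-in estimator is $(2-3m_p+q_p)/p=\{2+o(1)\}/p$ by (7). ∎

### A.4 Proof of Theorem 3

**Preliminaries.** The Hessians of the two log likelihoods are nonrandom. After division by $n$ they are equicontinuous, so they converge uniformly on the larger ball. For large $n$, both log likelihoods are therefore strongly concave there with modulus $cn$, for some $c>0$.

It follows that the error of each estimate is at most $2/(cn)$ times the norm of its score at the true value. The scores are sums of bounded, independent, centered vectors. So $\sqrt n(\hat\beta_S-\beta)$ and $\sqrt n(\hat\beta_B-\beta_B)$ have uniformly bounded moments of every order.

Along any convergent sequence of parameters, Taylor's formula and the Lindeberg theorem give the limits $N(0,\Omega_S)$ and $N(0,\Omega_B)$. Hence the means of the scaled errors tend to zero, and their covariances tend to $\Omega_S(\beta)$ and $\Omega_B(\beta_B)$, uniformly on $\Theta^2$.

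Compare $nR_Q(\hat\beta_W)$ with the risk of $\hat\beta_W$ in the normal model with these covariances and difference $\sqrt n\gamma$. The square roots of the two risks differ by $o(1)(\|W\|+\|I-W\|)$. The square root of the normal risk is at least a constant times $\|W\|+\|I-W\|$. Their ratio therefore tends to one uniformly in $W$. By (2), with $\theta_n=\sqrt n\,\theta$,
$$n\inf_WR_Q(\hat\beta_W)=\operatorname{tr}(Q\Omega_P)+\frac{\theta_n^TA\theta_n}{1+\|\theta_n\|^2}+o(1) \tag{17}$$
uniformly on $\Theta^2$. At a fixed $\gamma\neq0$, the limit is $\operatorname{tr}(Q\Omega_S)-\Delta_Q$.

**Lower bounds in (a) and (b).** We follow Le Cam's (1953) argument on superefficiency. Fix $\beta_B$, so that the big data carry no information on $\beta$. Let $\pi$ be a continuous prior density with compact support in the interior of $\Theta$. Put $\ell_K(x)=\min(K,x^TQx)$ and
$$F_n(\beta)=E\,\ell_K\{\sqrt n(d_n-\beta)\},\qquad F(\beta)=E\,\ell_K[N\{0,\Omega_S(\beta)\}].$$

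At a true value with $\pi(\beta)>0$, the posterior of $\sqrt n(\beta-\hat\beta_S)$ converges in total variation, in probability, to $N\{0,\Omega_S(\beta)\}$. This follows from Taylor's formula and dominated convergence, with strong concavity providing the dominating function. By Anderson's lemma, shifting a centered normal vector cannot reduce the mean of $\ell_K$. Thus
$$\liminf_n\int F_n\pi\ge\int F\pi. \tag{18}$$

Since $F_n\le K$, the reverse Fatou lemma gives $\int(\limsup F_n)\pi\ge\int F\pi$ for every such $\pi$. Hence $\limsup F_n\ge F$ almost everywhere. Letting $K\to\infty$ and subtracting (17) proves (a).

Equations (17) and (18) also show that the lower limit in (b) is at least $\int\Delta_Q\pi$. Concentrating $\pi$ and varying $\beta_B$ gives $\Delta_Q^*$, because $\Delta_Q$ is continuous off the diagonal.

**Attainment in (b).** Both weights are continuous, and $w(t)\sqrt t$ is bounded and tends to zero as $t\to\infty$. In particular, $\sqrt n(d_w-\hat\beta_S)$ is uniformly bounded. Take any sequence of parameters in $\Theta^2$. After passing to a subsequence, the parameters converge and one of two cases holds.

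If $\|\theta_n\|\to\infty$, then $\sqrt n(d_w-\hat\beta_S)\to0$ in $L^2$. By (17), $n\operatorname{Reg}_Q\le\Delta_Q^*+o(1)$.

If $\theta_n$ converges, then $\beta$ and $\beta_B$ have a common limit $\beta_0$. By the continuous mapping theorem and uniform integrability, $nR_Q(d_w)$ converges to the risk in the normal model. By (17) and Theorem 1 or 2, the limiting regret is at most $\rho_Q$ evaluated at $\beta_0$. For interior $\beta_0$, this value is the limit of $\Delta_Q$ as $\gamma\to0$ along $\Omega^{1/2}u$, so it is at most $\Delta_Q^*$. Continuity extends the inequality to the boundary of $\Theta$. This proves (b). The same convergence argument gives the last sentence of (c).

**Part (c).** The experiments indexed by $(h,h')$ are locally asymptotically normal, and their limit is the normal model with $(\beta,\gamma)=(h,h')$. The hypothesis makes $\sqrt n(d_n-\beta_0)$ tight at $h=h'=0$. Along a subsequence it converges jointly with the normalized scores. By Le Cam's third lemma, it then converges in law under every $(h,h')$.

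A sequence of statistics that converges in law under every parameter is matched in law by one randomized statistic $d$ in the limit experiment (van der Vaart, 1998, Theorems 9.3 and 9.4). By the portmanteau lemma, $R_Q(d;h,h')$ is at most the lower limit of $nR_Q(d_n)$ along the subsequence, for all $Q,h,h'$. By (17), $d$ satisfies (5).

Since $n$ times the denominator in (4) tends to $\operatorname{tr}A$, the quantity in (c) is at most $\Gamma(d)\le\Gamma_p(C)$. ∎
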